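# Approximately Optimal Prediction Sets for Human Experts Without Ground Truth Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision support systems based on prediction sets ask a human expert to pick a label from a shortlist. The best shortlist depends on the expert, and existing methods find it by checking her predictions against the ground truth. In this paper, we ask what can be achieved if none of her predictions is ever checked. The system sees only her picks and a labeled calibration set from the same distribution, which she never sees.

The error of a set-valued predictor is the sum of its *miscoverage* and of the *confusion* the expert suffers inside its sets. Under a stability condition that every random utility model satisfies, we give an online algorithm whose error is at most $(1+\varepsilon)\cdot\text{confusion}+(\frac{1}{2\varepsilon}+3)\cdot\text{miscoverage}$, for any chosen $\varepsilon\in(0,1]$. The bound holds for every predictor in an arbitrary finite class, up to a vanishing term that grows as the square root of the logarithm of the class size. With another tuning, the error is asymptotically within a factor $3.15$ of the best predictor in the class.

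We also determine the exact price of not observing the ground truth. For random utility experts and $1<A\le 2(\sqrt e-1)$, the guarantee $A\cdot\text{confusion}+B\cdot\text{miscoverage}$ is asymptotically achievable for all finite classes if and only if $B>A$ and $(B-A)\ln\frac{B}{B-A}\ge 1$. No algorithm achieves a factor below $e$ for all classes, and counterfactual monotonicity alone permits no finite factor.

## 1 Introduction

A central goal of machine learning for decision support is to help experts without relying on them to judge when a classifier deserves their trust. Straitouri et al. (2023) proposed to pursue this goal by showing the expert a conformal prediction set and requiring her to pick from it. Small sets often exclude the true label, and large sets expose the expert to more distractors. The right size therefore depends on who is using the system.

Straitouri and Gomez-Rodriguez (2024) removed the need for a parametric expert model. They treat each conformal predictor as an arm of a bandit, and they use a counterfactual monotonicity assumption to share observations across arms. However, their algorithms need the true label after every prediction. As they remark, labels may be available only while the system is being designed. They suggest best-arm identification for that case, which still requires a labeled study of the experts, and a new one whenever the experts change.

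In this work, our goal is to adapt the system to its experts without ever learning whether one of their predictions was right. At first sight, this seems hopeless, since the quantity to be optimized is never observed. The way out is that the calibration set tells us how often the *truth* leaves a prediction set, while deployment tells us how often the *expert* does. We show that comparing these two frequencies is enough to come within a constant factor of the best system.

### 1.1 Our Contributions

We consider any class $\Pi$ of $N$ set-valued predictors, nested or not, and experts who may change from round to round. We first introduce a stability condition. It is an interventional property, it holds under every random utility model, and it strengthens interventional monotonicity. We show that counterfactual monotonicity cannot replace it (Proposition 1).

Then, we design an algorithm that gives each predictor a budget of overrides proportional to its miscoverage. For stable experts, $T$ rounds, $m$ calibration samples, a class fixed in advance and any $\varepsilon\in(0,1]$, its expected error is at most

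$$
\min_{\pi\in\Pi}\Big\{(1+\varepsilon)\,\mathrm{con}(\pi)+\big(\tfrac1{2\varepsilon}+3\big)\,\mathrm{mis}(\pi)\Big\}+O\Big(\tfrac1\varepsilon\sqrt{\tfrac{\ln N}{\min\{T,m\}}}\Big),
$$

where $\mathrm{con}$ and $\mathrm{mis}$ denote confusion and miscoverage (Theorem 1). The bound does not depend on the number of labels. If $\Pi$ contains the predictor that shows all labels, the experts asymptotically err at most $1+\varepsilon$ times as often as they would on their own. A different tuning is within a factor $3.15$ of every predictor in $\Pi$. The algorithm runs in polynomial time for conformal predictors and, on a finite feature space, for the class of all set-valued predictors (Corollary 1).

Finally, we show that these constants are essentially forced. Over general classes, no algorithm achieves a factor below $e$, and for $\varepsilon\le e-2$ our algorithm's coefficient of miscoverage is optimal to within an additive $1$ (Theorem 2). For random utility experts and $\varepsilon\le 2\sqrt e-3\approx0.297$, a second, slower algorithm matches the lower bound exactly (Theorem 3). A coefficient of order $1/\varepsilon$ is necessary even for conformal predictors (Proposition 2).

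### 1.2 Further Related Work

Our work builds on the literature on prediction sets for decision support, quota mechanisms, and aggregation without labels.

To our knowledge, earlier methods with guarantees for tuning prediction sets to an expert all use her predictions on samples whose label or reward is observed. This includes methods that fit an expert model (Straitouri et al., 2023; De Toni et al., 2024), control counterfactual harm (Straitouri et al., 2024), narrow action choices in sequential tasks (Straitouri et al., 2025), or refine sets proposed by the expert (Noorani et al., 2025, 2026). Peng et al. (2024) prove a no free lunch theorem for fixed, deterministic rules that combine calibrated predictions one sample at a time. Our system adapts across samples, and its guarantee is approximate.

Constraining the frequency of an agent's decisions is a classical idea in mechanism design (Jackson and Sonnenschein, 2007; Frankel, 2014). There, a forward-looking agent plans how to spend a quota. In contrast, our expert need not know that a budget exists.

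Methods that aggregate predictors without labels typically assume conditionally independent errors (Dawid and Skene, 1979) or known bounds on each predictor's accuracy (Balsubramani and Freund, 2015). We assume neither about the expert, and we see her answer to only one set per sample.

Several of our tools are borrowed. Merging sets by a weighted vote with a random threshold appears in Gasparin and Ramdas (2024). Our weight update combines the gradient used in portfolio selection (Helmbold et al., 1998) with the use of multiplicative weights to match expectations (Syed and Schapire, 2007). The law of our first threshold resembles the randomized ski rental strategy (Karlin et al., 1994).

## 2 Decision Support without Ground Truth Feedback

Let $P$ be a distribution over feature vectors $x\in\mathcal X$ and labels $y\in\mathcal Y=\{1,\dots,L\}$. The system receives a calibration set $\mathcal D_{\rm cal}=\{(x'_i,y'_i)\}_{i=1}^m$ drawn i.i.d. from $P$, which contains no expert predictions. At each round $t=1,\dots,T$:

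1. A sample $(x_t,y_t)\sim P$ is drawn independently of the past, and the system observes $x_t$.
2. The system shows a nonempty set $S_t\subseteq\mathcal Y$.
3. The expert picks $\hat y_t\in S_t$ from a distribution $Q_t(\cdot\mid x_t,y_t,S_t)$, and the system observes $\hat y_t$.

The system never observes $y_t$, nor whether $\hat y_t=y_t$. The dependence of $Q_t$ on $y_t$ reflects the expert's private information. The kernel $Q_t$ is unknown and may depend on everything that happened before round $t$.

We compare the system with a class $\Pi$ of $N\ge2$ set-valued predictors $\pi:\mathcal X\to2^{\mathcal Y}$. Conditionally on $\mathcal D_{\rm cal}$, define

$$
\mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb P(\hat y_t\ne y_t),\qquad \mathrm{mis}(\pi)=\mathbb P\big(Y\notin\pi(X)\big),
$$

$$
\mathrm{con}_T(\pi)=\frac1T\sum_{t=1}^T\mathbb E\big[c_t(\pi)\big],\qquad c_t(\pi)=\mathbb I\{y_t\in\pi(x_t)\}\big(1-Q_t(y_t\mid x_t,y_t,\pi(x_t))\big).
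$$

The sum $\mathrm{mis}(\pi)+\mathrm{con}_T(\pi)$ is the error that the same kernels would produce under $\pi$, where an empty set counts as an error. The expert on her own corresponds to $\pi\equiv\mathcal Y$ and has only confusion. The classifier on its own corresponds to singleton sets and has only miscoverage. A conformal predictor with parameter $\alpha$ has miscoverage close to $\alpha$ (Vovk et al., 2005).

**Definition 1.** A pair $(A,B)$ of nonnegative numbers is *achievable* for a family of experts if, for every fixed finite class $\Pi$, there is an algorithm such that, for every $P$ and all experts in the family,

$$
\limsup_{m,T\to\infty}\ \mathbb E\Big[\mathrm{Err}_T-\min_{\pi\in\Pi}\big\{A\,\mathrm{con}_T(\pi)+B\,\mathrm{mis}(\pi)\big\}\Big]\le0 .
$$

If labels were observed, a standard adversarial bandit algorithm would achieve $(1,1)$. The gap between $(1,1)$ and the achievable pairs is thus the price of not observing them.

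## 3 Expert Predictions across Prediction Sets

In this section, we introduce two assumptions that relate an expert's picks under different sets.

**Assumption 1 (Stability).** For all $t,x,y$ and all sets $S,S'$ that contain $y$,

$$
Q_t\big(S'\setminus\{y\}\mid x,y,S\big)\le Q_t\big(S'\setminus\{y\}\mid x,y,S'\big).
$$

In words, the wrong labels in $S'$ attract the expert no more when she sees another set containing the truth than when she sees $S'$ itself. For $S\subseteq S'$, this is the interventional monotonicity of Straitouri and Gomez-Rodriguez (2024), taken conditionally on the true label.

**Assumption 2 (Random utility).** At each round, the expert draws a strict ranking of $\mathcal Y$ and picks the highest-ranked label in the set shown. The law of the ranking may depend on the past and on $(x_t,y_t)$, but not on the set.

Assumption 2 covers the multinomial logit experts of earlier work and arbitrary mixtures of them. It implies *regularity*: removing labels never lowers the probability that a remaining label is picked (Block and Marschak, 1960). Regularity, in turn, implies Assumption 1. Indeed, omitting $t,x,y$,

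$$
Q(S'\setminus\{y\}\mid S)\le 1-Q(y\mid S\cap S')\le1-Q(y\mid S').
$$

One may hope to rely on counterfactual monotonicity instead. It says that an expert who succeeds with a set would have succeeded with any subset that contains the truth. The following proposition rules this out (proven in Appendix D).

**Proposition 1.** No pair $(A,B)$ is achievable for counterfactually monotone experts. This holds even with three labels and two nested predictors.

**Remarks.** Assumption 1 involves only interventional distributions, so a randomized study can test it. People do sometimes violate regularity (Huber et al., 1982). For this reason, we show below that violations affect our first guarantee only additively.

## 4 Finding Near-Optimal Prediction Sets using Override Budgets

Our algorithm keeps a probability vector $w$ over $\Pi$ and lets the predictors vote on each label. Given constants $\lambda$ and $A$, set $B=A+\lambda$ and $\theta_0=\lambda/B$, and define

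$$
v_w(x,j)=\sum_{\pi}w(\pi)\,\mathbb I\{j\in\pi(x)\},\qquad
\psi^w_\pi(x,j)=\frac{\mathbb I\{j\in\pi(x)\}}{\max\{v_w(x,j),\theta_0\}},\qquad
\hat\Psi^w_\pi=\frac1m\sum_{i=1}^m\psi^w_\pi(x'_i,y'_i).
$$

The quantity $1-\psi^w_\pi(x,j)$ equals $1$ if $\pi$ excludes $j$, and it is nonpositive otherwise. Moreover,

$$
\sum_\pi w(\pi)\,\psi^w_\pi(x,j)\le1,\qquad\text{with equality if } v_w(x,j)\ge\theta_0. \tag{1}
$$

The algorithm shows the labels whose vote reaches a random threshold. A predictor gains weight when the expert picks a label that it excludes. It loses weight, $\lambda$ times as fast, for excluding true labels in the calibration set. Roughly speaking, a predictor starts to constrain the expert once she overrides it $\lambda$ times as often as the truth does.

> **Algorithm 1: Override budgets**
>
> **Input:** $\Pi$, $\mathcal D_{\rm cal}$, $T$, and $\lambda\ge3/2$.
>
> Set $A=\lambda\ln\frac{\lambda}{\lambda-1}$, $B=A+\lambda$ and $\eta=\frac1B\sqrt{2\ln N/T}$. Let $w$ be uniform.
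>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$. Draw $Z$ uniformly from $[0,1]$, and set $\theta=1/\big(1+\ln(1+\frac{Z}{\lambda-1})\big)\in[\theta_0,1]$.
> 2. Let $S=\{j:v_w(x_t,j)\ge\theta\}$.
> 3. If $S\neq\emptyset$, show $S$, observe $\hat y_t$, and set $d_t(\pi)=1-\psi^w_\pi(x_t,\hat y_t)$. Otherwise, show $\mathcal Y$ and set $d_t(\pi)=0$.
> 4. Set $g_t(\pi)=d_t(\pi)-\lambda(1-\hat\Psi^w_\pi)$, and update $w(\pi)\propto w(\pi)e^{\eta g_t(\pi)}$.

The analysis rests on a one-round inequality. Its last term involves the true label but not the expert, so the calibration set can estimate it.

**Lemma 1.** Under Assumption 1, conditionally on the past and on $(x_t,y_t)$, every $\pi\in\Pi$ satisfies

$$
\mathbb P(\hat y_t\ne y_t)\le A\,c_t(\pi)+B\,\mathbb I\{y_t\notin\pi(x_t)\}+\mathbb E[d_t(\pi)]-\lambda\big(1-\psi^w_\pi(x_t,y_t)\big).
$$

To cover conformal predictors, we let $\Pi$ depend on $\mathcal D_{\rm cal}$, provided it lies in a class $\mathcal F$ fixed in advance. With independent uniform signs $\epsilon_i$, let

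$$
\mathfrak r_m=\mathbb E\sup_{\pi\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_i\,\mathbb I\{y'_i\in\pi(x'_i)\}.
$$

If $\Pi$ itself is fixed in advance, taking $\mathcal F=\Pi$ gives $\mathfrak r_m\le\sqrt{\ln N/(2m)}$. Lemma 1 and the following theorem are proven in Appendix A.

**Theorem 1.** Under Assumption 1, for any $\lambda\ge3/2$, Algorithm 1 guarantees, for all $\pi\in\Pi$,

$$
\mathrm{Err}_T\le A\,\mathrm{con}_T(\pi)+B\,\mathrm{mis}(\pi)+B\sqrt{\frac{2\ln N}{T}}+\Delta ,
$$

where $A=\lambda\ln\frac\lambda{\lambda-1}$, $B=A+\lambda$, and $\Delta$ depends only on $\mathcal D_{\rm cal}$ and satisfies $\mathbb E\Delta\le7B\,\mathfrak r_m$. In particular:

- $\lambda=3/2$ gives $A<1.65$ and $B<3.15$.
- For $\varepsilon\in(0,1]$, $\lambda=1+\frac1{2\varepsilon}$ gives $A\le1+\varepsilon$ and $B\le\frac1{2\varepsilon}+2+\varepsilon$.

Next, we turn to computation. Fix a real-valued conformal score $s(x,j)$ and a partition of $\mathcal X\times\mathcal Y$ into $K$ groups. Let $\Pi_K$ consist of the predictors that include $j$ whenever $s(x,j)$ is at most the threshold of its group. Each threshold ranges over the calibration scores and $\pm\infty$.

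**Corollary 1.** On $\Pi_K$, Algorithm 1 runs in time polynomial in $m$, $K$ and $L$ per round. Under Assumption 1, the last two terms in Theorem 1 total at most $B\sqrt{2K\ln(m+2)/T}+7B\sqrt{K/m}$ in expectation.

For $K=1$, the class contains the conformal predictors studied by Straitouri and Gomez-Rodriguez (2024), and the algorithm only shows sets from this class. For finite $\mathcal X$ and $K=|\mathcal X|L$, the class contains every set-valued predictor. De Toni et al. (2024) show that the optimal *accuracy* over all sets is NP-hard to approximate within a factor $L^{1-\delta}$ for any $\delta>0$. By contrast, Corollary 1 approaches the optimal *error* within a factor $3.15$, up to a vanishing additive term, without any labeled expert prediction.

**Remarks.** If Assumption 1 holds only up to an additive $\delta_t(x,y)\ge0$, Theorem 1 holds with the extra term $\frac AT\sum_t\mathbb E[\delta_t(x_t,y_t)]$. The theorem also gives a sufficient condition for the system to beat both the expert and the classifier. It suffices that some predictor has $A\,\mathrm{con}_T(\pi)+B\,\mathrm{mis}(\pi)$ below both of their errors by more than the vanishing terms. The system does not need to know which predictor this is.

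## 5 The Price of Not Observing the Ground Truth

In this section, we show that the trade-off in Theorem 1 is inherent. For $\lambda\ge1$, let

$$
A_\lambda=\lambda\big(e^{1/\lambda}-1\big),\qquad B_\lambda=\lambda e^{1/\lambda}=A_\lambda+\lambda .
$$

As $\lambda$ grows, $A_\lambda$ decreases from $e-1$ to $1$. The following lower bound is proven in Appendix B.

**Theorem 2.** If $(A,B)$ is achievable for random utility experts then, for every $\lambda\ge1$,

$$
A\Big(1-\frac1\lambda\Big)+B\Big(e^{-1/\lambda}-1+\frac1\lambda\Big)\ge1. \tag{2}
$$

In particular, $B\ge e$, and $A\le A_\lambda$ implies $B\ge B_\lambda$. This holds even if the experts never change, and even if the system knows $P$, sees each expert's entire ranking, and may overrule her.

To compare this with Theorem 1, let $0<\varepsilon\le e-2$ and choose $\lambda$ with $A_\lambda=1+\varepsilon$. Since $A_\lambda\ge1+\frac1{2\lambda}$, any achievable pair $(1+\varepsilon,B)$ has $B\ge\frac1{2\varepsilon}+1+\varepsilon$. Algorithm 1 is therefore within an additive $1$ of the best possible $B$.

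The remaining gap can be closed by drawing the threshold from a different law and occasionally showing a predictor's own set. The resulting algorithm and its analysis are in Appendix C.

**Theorem 3.** Under Assumption 2, for any $\lambda\ge2$ and $T\ge N\ln N$, Algorithm 2 guarantees, for all $\pi\in\Pi$,

$$
\mathrm{Err}_T\le A_\lambda\,\mathrm{con}_T(\pi)+B_\lambda\,\mathrm{mis}(\pi)+7B_\lambda\Big(\frac{N\ln N}{T}\Big)^{1/3}+\Delta,
$$

with $\mathbb E\Delta\le7B_\lambda\mathfrak r_m$. Consequently, for $1<A\le2(\sqrt e-1)$, the pair $(A,B)$ is achievable for random utility experts if and only if

$$
B>A\quad\text{and}\quad(B-A)\ln\frac B{B-A}\ge1 .
$$

Thus, in this range, a system that only restricts the expert's choice and observes one pick per sample is as good, in the worst case, as any system that reads her entire ranking and decides for her.

Theorem 2 uses predictors that are not nested. The order $1/\varepsilon$, however, is already necessary for conformal predictors (proven in Appendix D).

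**Proposition 2.** Let $0<\varepsilon<1/4$. There is a classification task with a perfectly calibrated classifier whose only nonempty threshold sets are $\mathcal Y$ and one set $\pi$, with the following property. Suppose an algorithm's error is asymptotically at most $1+\varepsilon$ times the expert's own error and at most $B$ times her error under $\pi$, for every random utility expert. Then $B\ge\frac1{4\varepsilon}$.

## 6 Discussion and Limitations

In this section, we discuss the scope of our results and the questions they leave open.

**Data.** The calibration set must have correct labels and come from the deployment distribution. The experts may change arbitrarily, but $P$ may not. If experts react to past sets, our benchmark evaluates each predictor against the kernels that actually arose. It does not account for the habits that they would have formed under that predictor.

**Guarantees.** Our bounds are multiplicative, as Theorem 2 shows they must be. They are most informative when some predictor has both small miscoverage and small confusion. The best factor relative to a predictor's total error lies between $e$ and $3.15$, and we have not determined it. We also do not know the exact trade-off for nested classes, or whether Theorem 3 holds with a logarithmic dependence on $N$.

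**Human subjects.** Our results are theoretical, and we have run no experiments. It would be important to measure how closely real experts satisfy Assumption 1.

## 7 Conclusions

We have shown that, for stable experts, a decision support system can come within a constant factor of the best prediction sets in any finite class without ever learning whether an expert was right. It suffices to compare how often the expert leaves each set with how often the truth does. For random utility experts and coefficients of confusion up to $2(\sqrt e-1)$, we have determined the exact worst-case cost of doing without that feedback.

## A Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** We drop the index $t$, the argument $x$ and the superscript $w$. The variable $\xi=1/\theta-1$ has density $(\lambda-1)e^{\xi}$ on $[0,A/\lambda]$. For $z$ in this interval,

$$
\mathbb E[(1+\xi)\mathbb I\{\xi<z\}]=(\lambda-1)ze^z,\qquad\mathbb P(\xi\ge z)=\lambda-(\lambda-1)e^z .
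$$

Taking $z=A/\lambda$ gives $\mathbb E[1/\theta]=A$. Moreover, for all $z\ge0$,

$$
\mathbb E[(1+\xi)\mathbb I\{\xi<z\}]+z\,\mathbb P(\xi\ge z)=\lambda\min\{z,A/\lambda\}. \tag{3}
$$

Let $D=\mathbb I\{\hat y\neq y\}-d(\pi)$. If $S=\emptyset$, then $D\le1\le1/\theta$. Otherwise, $v(\hat y)\ge\theta\ge\theta_0$, and so

$$
D=\frac{\mathbb I\{\hat y\in\pi\}}{v(\hat y)}-\mathbb I\{\hat y=y\}\le\frac1\theta .
$$

We distinguish two cases.

First, suppose $y\notin\pi$. Then $\psi_\pi(y)=0$ and $c(\pi)=0$, so the claim reads $\mathbb ED\le B-\lambda=A$. This follows from $D\le1/\theta$.

Second, suppose $y\in\pi$. Since $w(\pi)>0$, we may set $z=1/v(y)-1\ge0$. If $\xi<z$, we use $D\le1+\xi$. If $\xi\ge z$, then $y\in S$ and

$$
D\le z\,\mathbb I\{\hat y=y\}+\frac1\theta\,\mathbb I\{\hat y\in\pi\setminus\{y\}\}.
$$

Both $S$ and $\pi$ contain $y$, so Assumption 1 gives $\mathbb E[D\mid\theta]\le z+c(\pi)/\theta$. Averaging over $\theta$ and using Eq. 3,

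$$
\mathbb ED\le\lambda\min\{z,A/\lambda\}+A\,c(\pi).
$$

Finally, $1/\theta_0=1+A/\lambda$ implies $\min\{z,A/\lambda\}=\psi_\pi(y)-1$, which proves the claim. If Assumption 1 holds up to $\delta$, the same argument applies with $c(\pi)+\delta$ in place of $c(\pi)$. $\square$

**Calibration error.** Let $\Psi^w_\pi=\mathbb E[\psi^w_\pi(X,Y)]$ and

$$
\Delta=\lambda\sup_{w,\pi}\big(\Psi^w_\pi-\hat\Psi^w_\pi\big),
$$

where $\pi$ ranges over $\mathcal F$ and $w$ over finitely supported distributions on $\mathcal F$.

**Lemma 2.** If $B/\lambda\le2.1$, then $\mathbb E\Delta\le7B\,\mathfrak r_m$.

*Proof.* We use four standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26):

- The expected one-sided uniform deviation of a class is at most twice its Rademacher complexity.
- Taking convex hulls does not change this complexity.
- Composing with a $\rho$-Lipschitz function multiplies it by at most $\rho$.
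- For $N$ functions with values in $\{0,1\}$, it is at most $\sqrt{\ln N/(2m)}$.

The function $h(v)=1/\max\{v,\theta_0\}$ is $\theta_0^{-2}$-Lipschitz and bounded by $\theta_0^{-1}$. Hence

$$
\psi^w_\pi(x,y)=\Big(h(v_w(x,y))-\theta_0^{-1}+\theta_0^{-1}\,\mathbb I\{y\in\pi(x)\}\Big)_+ .
$$

The functions $v_w$ lie in the convex hull of the indicators $\mathbb I\{y\in\pi(x)\}$. The class $\{\psi^w_\pi\}$ therefore has complexity at most $(\theta_0^{-2}+\theta_0^{-1})\mathfrak r_m$. It follows that $\mathbb E\Delta\le2B(B/\lambda+1)\mathfrak r_m\le7B\mathfrak r_m$. $\square$

**Proof of Theorem 1.** Condition on $\mathcal D_{\rm cal}$ and fix $\pi$. The weights $w_t$ are determined by the past, and $(x_t,y_t)$ is independent of it. Taking expectations in Lemma 1 and replacing $\Psi$ by $\hat\Psi$ gives

$$
\mathbb P(\hat y_t\ne y_t)\le A\,\mathbb E[c_t(\pi)]+B\,\mathrm{mis}(\pi)+\mathbb E[g_t(\pi)]+\Delta. \tag{4}
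$$

By Eq. 1, we have $\langle w_t,d_t\rangle=0$ and $\langle w_t,\hat\Psi^{w_t}\rangle\le1$. Thus $\langle w_t,g_t\rangle\le0$.

Since $0\le\psi\le B/\lambda$, the gains lie in an interval of length $B+B/\lambda\le2B$. For any sequence of gains in an interval of length $W$, exponential weights have regret at most $\ln N/\eta+\eta TW^2/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Therefore,

$$
\sum_tg_t(\pi)\le\sum_t\langle w_t,g_t\rangle+B\sqrt{2T\ln N}\le B\sqrt{2T\ln N}.
$$

Averaging Eq. 4 over $t$ proves the bound. Lemma 2 applies because $B/\lambda\le1+\ln3<2.1$.

For $\lambda=3/2$, we have $A=\frac32\ln3$. The second special case follows from

$$
A=\sum_{k\ge0}\frac{\lambda^{-k}}{k+1}\le1+\frac1{2(\lambda-1)}.\qquad\square
$$

**Proof of Corollary 1.** The value $\psi^w_\pi(x,j)$ depends on $\pi$ only through the threshold of the group of $(x,j)$. Hence $g_t(\pi)$ is a constant plus a sum of $K$ terms, each depending on one threshold. The weights thus remain a product of $K$ distributions on at most $m+2$ points, and all votes can be computed from these factors. Also, $\ln N\le K\ln(m+2)$.

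Let $\mathcal F$ allow arbitrary thresholds, and suppose group $k$ contains $m_k$ calibration samples. Its contribution to $m\,\mathfrak r_m$ is at most the expected maximum of a simple random walk of length $m_k$. By the reflection principle, this is at most $\sqrt{m_k}$. Thus $\mathfrak r_m\le\sqrt{K/m}$. $\square$

## B Proof of Theorem 2

We construct $K$ scenarios that no system can tell apart. In each of them, one predictor does well, but the system does not know which.

Fix $\lambda\ge1$ and a large integer $K$, and let

$$
k_0=\lceil Ke^{-1/\lambda}\rceil,\qquad h=\sum_{k=k_0+1}^K\frac1k\le\ln\frac K{k_0}\le1 .
$$

**Labels and predictors.** There is a single feature vector. The labels are the nonempty subsets $U\subseteq[K]$, together with $K$ dummy labels. Their distribution is

$$
p(U)=\frac{\mathbb I\{|U|>k_0\}}{|U|\binom K{|U|}},\qquad p(\text{each dummy})=\frac{1-h}K .
$$

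The subsets of size $k>k_0$ have total mass $1/k$, so $p$ sums to one. Since $k\binom Kk\ge K$, every label has mass at most $1/K$.

For $s\in[K]$, the predictor $\pi_s$ shows all dummies and all subsets that contain $s$. The subsets that do not contain $s$ have total mass

$$
\sum_{k>k_0}\frac1k\Big(1-\frac kK\Big)=h-1+\frac{k_0}K. \tag{5}
$$

Together with the dummies, they have mass $k_0/K$. Let $\mu_s$ be $p$ conditioned on this collection of labels.

**Experts.** At each round, the expert draws a uniform permutation $\omega$ of $[K]$ and sets $U_k=\{\omega_1,\dots,\omega_k\}$. She ranks $U_1\succ\dots\succ U_K$ first, followed by the other labels in a fixed order.

In scenario $s$, let $k$ be the position of $s$ in $\omega$. If $k>k_0$, the true label is $U_k$. Otherwise, it is a fresh draw from $\mu_s$.

The true label has law $p$ in every scenario. Indeed, a subset $U\ni s$ of size $k>k_0$ is the true label exactly when $U_k=U$ and $\omega_k=s$, which has probability $1/(k\binom Kk)$. A label in the support of $\mu_s$ is the true label with probability $\frac{k_0}K\mu_s(\cdot)=p(\cdot)$.

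**The benchmark.** Under $\pi_s$, the expert picks $U_k$, where $k$ is the position of $s$. In scenario $s$, she therefore fails exactly when the true label is a dummy or a subset that does not contain $s$. By Eq. 5,

$$
\mathrm{con}_T(\pi_s)=1-h,\qquad\mathrm{mis}(\pi_s)=h-1+\frac{k_0}K .
$$

**Any system.** The calibration set and the past rankings have the same law in all scenarios, and they are independent of the current round. The current permutation is uniform in all scenarios. For any $\omega$ and any label $j$,

$$
\frac1K\sum_{s=1}^K\mathbb P_s(y=j\mid\omega)\le\frac1K+\frac{k_0}K\max_s\mu_s(j)\le\frac1K+p(j)\le\frac2K .
$$

Here, the first term accounts for the at most one position $k>k_0$ with $U_k=j$. Hence any rule that outputs a label after seeing the entire ranking has error at least $1-2/K$, on average over $s$.

Some fixed scenario attains this error along a sequence $m,T\to\infty$. Achievability then requires

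$$
1-\frac2K\le A(1-h)+B\Big(h-1+\frac{k_0}K\Big).
$$

As $K\to\infty$, we have $h\to1/\lambda$ and $k_0/K\to e^{-1/\lambda}$, which gives Eq. 2.

Taking $\lambda=1$ gives $B\ge e$. The pair $(A_\lambda,B_\lambda)$ satisfies Eq. 2 with equality. The coefficient of $A$ is nonnegative and that of $B$ is positive, so $A\le A_\lambda$ implies $B\ge B_\lambda$. $\square$

## C Proof of Theorem 3

Let $\lambda\ge2$, $A=A_\lambda$ and $B=B_\lambda$, so that $\theta_0=e^{-1/\lambda}$. We define $v_w$, $\psi^w_\pi$, $\hat\Psi^w_\pi$ and $\Delta$ as before, with these constants. For $v\in[\theta_0,1]$, let

$$
\varphi(v)=B-\frac\lambda v,\qquad F(v)=\frac{1+\lambda\ln v}{v},\qquad M(v)=\varphi(v)-F(v).
$$

All three functions vanish at $\theta_0$, and we set them to zero on $[0,\theta_0]$. The function $F$ increases from $0$ to $1$, so it is a distribution function. Direct differentiation on $(\theta_0,1]$ gives

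$$
vM'(v)=F(v),\qquad M''(v)=\frac{\lambda-2-2\lambda\ln v}{v^3}\ge0 .
$$

This is where we use $\lambda\ge2$. Consequently, $M$ is continuously differentiable, nonnegative, nondecreasing and convex on $[0,1]$. Moreover, $M(1)=A-1$ and $0\le\varphi\le A$.

> **Algorithm 2: Override budgets with exploration**
>
> Set $\gamma=(N\ln N/T)^{1/3}$ and $\eta=\gamma^2/(3NB)$. Let $w$ be uniform.
>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$, draw $\theta\sim F$, and let $S=\{j:v_w(x_t,j)\ge\theta\}$. Set $\hat r(\pi)=0$ for all $\pi$.
> 2. With probability $1-\gamma$, show $S$. Otherwise, draw $\pi$ uniformly from $\Pi$ and toss a fair coin:
>    - On heads, show $\pi(x_t)$ and set $\hat r(\pi)=\frac{2N}\gamma\varphi(v_w(x_t,\hat y_t))$.
>    - On tails, show $\pi(x_t)\cup S$ and set $\hat r(\pi)=-\frac{2N}\gamma\mathbb I\{\hat y_t\in\pi(x_t)\cap S\}$.
>
>    If the set to be shown is empty, show $\mathcal Y$ instead and leave $\hat r=0$.
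> 3. Set $G_t(\pi)=\lambda\hat\Psi^w_\pi+\hat r(\pi)$, and update $w(\pi)\propto w(\pi)e^{\eta G_t(\pi)}$.

Fix a round, and condition on the past, on $(x,y)$ and on the expert's ranking $j_1\succ\dots\succ j_L$. Let $J_\pi$ and $J_\theta$ be her top labels in $\pi(x)$ and in $S$. If $S$ is empty, $J_\theta$ is a symbol different from all labels. Define

$$
r(\pi)=\varphi(v(J_\pi))-\mathbb P_\theta(J_\theta=J_\pi),
$$

with $r(\pi)=0$ if $\pi(x)$ is empty. The top label of $\pi(x)\cup S$ lies in $\pi(x)\cap S$ exactly when $J_\theta=J_\pi$. Hence $\mathbb E[\hat r(\pi)]=r(\pi)$.

**Lemma 3.** For every $\pi$,

$$
\mathbb P_\theta(J_\theta\ne y)\le A\,\mathbb I\{y\in\pi,\ J_\pi\neq y\}+B\,\mathbb I\{y\notin\pi\}+r(\pi)+\lambda\psi_\pi(y)-(B-1).
$$

*Proof.* If $J_\pi=y$, then $\varphi(v(y))+\lambda\psi_\pi(y)=B$, so the two sides are equal.

In the other cases, we show that the right-hand side is at least $1$. Note that $r(\pi)\ge0$, because $\mathbb P_\theta(J_\theta=j)\le F(v(j))\le\varphi(v(j))$ for every label $j$. If $y\in\pi$, then $\psi_\pi(y)\ge1$, and the right-hand side is at least $A+\lambda-(B-1)=1$. If $y\notin\pi$, it is at least $B-(B-1)=1$. $\square$

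**Lemma 4.** $\langle w,r\rangle\le A-1$.

*Proof.* Let $u_k$ be the total weight of the predictors whose set meets $\{j_1,\dots,j_k\}$, and let $u_0=0$. The predictors with $J_\pi=j_k$ have total weight $u_k-u_{k-1}$. Also, $v(j_i)\le u_k$ for all $i\le k$. Thus

$$
\mathbb P_\theta(J_\theta=j_k)=\mathbb P\Big(\max_{i<k}v(j_i)<\theta\le v(j_k)\Big)\ge F(v(j_k))-F(u_{k-1}).
$$

Since $M$ is nondecreasing, each predictor with $J_\pi=j_k$ satisfies

$$
r(\pi)\le M(v(j_k))+F(u_{k-1})\le M(u_k)+u_{k-1}M'(u_{k-1}).
$$

By convexity, $(u_k-u_{k-1})M'(u_{k-1})\le M(u_k)-M(u_{k-1})$. These predictors therefore contribute at most

$$
(u_k-u_{k-1})M(u_k)+u_{k-1}\big(M(u_k)-M(u_{k-1})\big)=u_kM(u_k)-u_{k-1}M(u_{k-1})
$$

to $\langle w,r\rangle$. The sum over $k$ telescopes to $u_LM(u_L)\le M(1)=A-1$. $\square$

We now complete the proof. Exploration adds at most $\gamma$ to the error of a round. Taking expectations in Lemma 3, conditionally on $\mathcal D_{\rm cal}$, gives

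$$
\mathbb P(\hat y_t\neq y_t)\le\gamma+A\,\mathbb E[c_t(\pi)]+B\,\mathrm{mis}(\pi)+\mathbb E[G_t(\pi)]-(B-1)+\Delta. \tag{6}
$$

By Lemma 4 and Eq. 1, $\mathbb E\langle w_t,G_t\rangle\le A-1+\lambda=B-1$.

Next, $|G_t(\pi)|\le3NB/\gamma$, so $|\eta G_t(\pi)|\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, the usual potential argument gives

$$
\sum_tG_t(\pi)\le\sum_t\langle w_t,G_t\rangle+\frac{\ln N}\eta+\eta\sum_t\langle w_t,G_t^2\rangle .
$$

Conditionally on the past, $\mathbb E[\hat r(\pi)^2]\le\frac{2N}\gamma(A^2+1)$ for every $\pi$. Hence $\mathbb E\langle w_t,G_t^2\rangle\le10NB^2/\gamma$, and

$$
\frac1T\sum_t\mathbb E[G_t(\pi)]-(B-1)\le\frac{3NB\ln N}{\gamma^2T}+\frac{10}3B\gamma=\frac{19}3B\gamma .
$$

Since $B\ge3$, averaging Eq. 6 over $t$ proves the stated bound. Lemma 2 applies because $B/\lambda\le\sqrt e$.

For the characterization, let $1<A\le2(\sqrt e-1)$. Then $A=A_\lambda$ for a unique $\lambda\ge2$. By the bound just proven and Theorem 2, $(A,B)$ is achievable if and only if $B-A\ge\lambda$. The function $z\mapsto z\ln(1+A/z)$ is increasing on $(0,\infty)$ and equals $1$ at $z=\lambda$. This gives the stated condition. $\square$

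## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Take a single feature vector and three labels with probabilities $p=(\frac{1-a}2,\frac{1-a}2,a)$, where $0<a\le1/3$. Let $\Pi=\{\mathcal Y,\{1,2\}\}$.

The first expert picks the true label whenever it is shown, and otherwise picks the smallest label shown. The second expert does the same, except that she picks an independent draw from $p$ when shown $\mathcal Y$. Both are counterfactually monotone. Under every set, their picks have the same law, so any algorithm behaves identically with them.

Suppose $(A,B)$ is achievable. With the first expert, $\mathcal Y$ has no miscoverage and no confusion, so the algorithm's error must vanish. Every other set misses the truth with probability at least $a$. Hence the expected fraction of rounds in which the algorithm shows $\mathcal Y$ tends to one.

With the second expert, its error then tends to $1-\sum_jp_j^2\ge1/2$. However, $\{1,2\}$ has no confusion and has miscoverage $a$. Thus $B\ge1/(2a)$ for every $a\in(0,1/3]$, which is impossible. $\square$

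**Proof of Proposition 2.** Let $\rho=2\varepsilon$ and $n\ge1/(2\varepsilon^2)$. Take a single feature vector, labels $a_1,\dots,a_n$ with probability $\rho/n$ each, and labels $b_1,\dots,b_n$ with probability $(1-\rho)/n$ each. Since $\rho<1/2$, thresholding these probabilities gives the nonempty sets $\mathcal Y$ and $\pi=\{b_1,\dots,b_n\}$.

The expert draws independent uniform indices $I$ and $I'$. She ranks $a_I\succ b_{I'}$ first, followed by the other labels in a fixed order. Independently, with probability $\rho$, the true label is $a_I$. Otherwise, it is $b_{I'}$ in scenario 1, and an independent uniform $b$-label in scenario 2.

The two scenarios have the same label distribution and the same law of rankings. Hence the average probability $q$ that the final prediction is $a_I$ is the same in both.

In scenario 2, the expert's own error is $1-\rho$, and the system's error is at least $1-q\rho-1/n$. The first requirement therefore gives

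$$
\liminf q\ge1-\frac{\varepsilon(1-\rho)}\rho-\frac1{n\rho}=\frac12+\varepsilon-\frac1{2\varepsilon n}\ge\frac12 .
$$

In scenario 1, the error under $\pi$ is $\rho$, and the system's error is at least $q(1-\rho)+(1-q)\rho$. This is at least $1/2$ in the limit. Thus $B\ge1/(2\rho)=1/(4\varepsilon)$. $\square$
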